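# The gap of polynomial dissipation: a finite criterion and rational power laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong dissipation confines a bosonic system to the common kernel of its jump operators $L_i$, with an error governed by the spectral gap of $\sum_iL_i^\dagger L_i$. We ask when this gap is open, and how large it is, for arbitrary polynomials $L_i$ in the annihilation operators of finitely many modes. We show that it equals, up to factors independent of the coefficients, the infimum over phase space of a quantity computed from matrices of fixed size. The existence of a gap is therefore decidable, although it is PSPACE-hard. For homogeneous jump operators, the gap in the $n$-photon sector is always $\Theta(n^q)$ with a computable rational exponent $q$, and every rational number occurs with four modes. The power law extends to all permutation-invariant frustration-free spin Hamiltonians with fixed few-body interactions. Finally, we show that a gap implies an adiabatic limit under linear drives that is uniform over the code space, even when this space is infinite-dimensional.

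## 1 Introduction

Engineered dissipation protects quantum information by making a code space dark, that is, annihilated by every jump operator. In bosonic systems the jump operators are often polynomials in the annihilation operators. Cat codes use $b^r-\alpha^r$ [2, 3], while pair-cat and spherical codes use polynomials in several modes [4, 5].

Möbus, Bluhm, Gefen, Tong, Werner and Rouzé [1] proved a quantitative adiabatic theorem for strong dissipation and applied it to Hamiltonian learning. A local version for lattices of cat codes appears in [6]. The first hypothesis in [1] is that $L'=\sum_iL_i^\dagger L_i$ has a gap above its kernel. It is verified there for particular single-mode jump operators, using pseudoinverses. This raises the question of which families of polynomials satisfy it, and with what constant.

A single polynomial always has a gap, by an identity of Newman and Shapiro [7]. Several polynomials need not. A computation of Shalit [8, Example 2.6], read in Fock space, shows that the pair $b_1b_3-b_2^2,\ b_1^2$ is gapless. The underlying problem is division in a polynomial ideal with control of norms. Classical division theorems [9, §7.6] lose an unspecified power of the amplitude, and this power is what we need to determine. Closest to our methods is the work on the Arveson–Douglas conjecture, which Shalit related to division estimates and which was recently proved by Bruce and Dor-On [10] and by Ding, Fang and Tang [11]. That conjecture concerns the dark space alone, whereas the gap depends on the chosen generators.

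In this work we determine the gap up to constant factors for every polynomial family. The criterion is a finite-size criterion in the spirit of Knabe [12], with phase space in place of the lattice, and it is two-sided. It shows that the gap is comparable to a semialgebraic function of the coefficients. This contrasts with lattice systems, where the gap problem is undecidable in general [13] and classifications are known only in special cases such as frustration-free qubit chains [14].

## 2 Main results

**Setting.** We identify the state space of $m$ modes with the space $\mathcal F$ of entire functions on $\mathbb C^m$ that are square-integrable for $d\mu=\pi^{-m}e^{-|z|^2}dz$. Then $b_j^\dagger=z_j$ and $b_j=\partial_j$. We write $\mathcal P$ for the polynomials and $\mathcal P_D$ for those of degree at most $D$, which are the states with at most $D$ photons. Tuples carry the $\ell^2$ norm.

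**Definition 2.1 (Polynomial dissipation).** Let $r\ge1$ and $0\ne p=(p_1,\dots,p_s)\in\mathcal P_r^s$. The jump operator $L_i$ is the adjoint of multiplication by $p_i$ on $\mathcal P$, and $L\psi=(L_i\psi)_i$. Let $I\subset\mathcal P$ be the ideal generated by the $p_i$, let $P$ project onto $\ker L=I^\perp$, and put $Q=1-P$. The *gap* is
$$\eta(p)=\inf\{\|L\psi\|^2:\ \psi\in\operatorname{dom}L,\ \|Q\psi\|=1\}.$$

Thus $L_i$ is an arbitrary polynomial in $b_1,\dots,b_m$, and $\eta(p)$ is the best constant in the condition $L'\ge\eta(1-P)$ of [1]. A displacement in phase space replaces $p$ by $p^w=p(\cdot+w)$.

**A finite criterion for the gap.** Testing on coherent states does not determine $\eta$. For example, $L_1=\tau^2b^2$ and $L_2=(\tau b-1)^2$ with $\tau>0$ have no dark state, and every coherent state has energy at least $1/8$. Yet the vector $2\tau|0\rangle+|1\rangle$ shows that $\eta\le(1+4\tau^2)^{-1}$. We use the following test instead.

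**Definition 2.2 (Local gap).** Fix an integer $D\ge r$ and a number $A>0$. Let $\Pi_D$ and $Q_D$ project onto $\mathcal P_D$ and $I_D=I\cap\mathcal P_D$. Let $\kappa(p)$ be the least $K\ge0$ such that
$$\|Q_D\psi\|\le K\Big(\sum_i\|\Pi_DL_i\psi\|^2\Big)^{1/2}+A\Big(\sum_j\|Q_Db_j\psi\|^2\Big)^{1/2}\quad\text{for all }\psi\in\mathcal P_{D+r},\tag{1}$$
with $\kappa(p)=\infty$ if there is none. The *local gap* is $\eta_{\rm loc}(p)=\kappa(p)^{-2}$.

The last term in (1) acts as a boundary term. It relaxes the inequality for states away from the origin of phase space.

**Theorem 2.3.** For all $m,r,s$ there are a computable integer $D$ and a number $A_0$ with the following property. For each $A\ge A_0$ there are $c,C>0$ such that every nonzero $p\in\mathcal P_r^s$ satisfies
$$c\inf_{w\in\mathbb C^m}\eta_{\rm loc}(p^w)\ \le\ \eta(p)\ \le\ C\inf_{w\in\mathbb C^m}\eta_{\rm loc}(p^w).$$

No assumption is made on the size of the coefficients or on the singularities of the zero set. In algorithmic statements below, coefficients are algebraic numbers.

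**Corollary 2.4.**

1. The gapped tuples form a semialgebraic subset of $\mathcal P_r^s$. Whether $\eta(p)>0$ is decidable. The problem is PSPACE-hard when $m,r,s$ are part of the input.
2. Let the coefficients of $p$ be polynomials in a real amplitude $\alpha$. As $\alpha\to\infty$, either $\eta$ is eventually zero or $\eta=\Theta(\alpha^q)$ for some $q\in\mathbb Q$.

**Dependence on the photon number.** If each $p_i$ is homogeneous, then $L'$ conserves the photon number. For $n\ge r$, let $\eta_n$ be its smallest nonzero eigenvalue in the $n$-photon sector.

**Theorem 2.5.** For every nonzero tuple of homogeneous polynomials there is a rational number $q$, computable from the tuple, such that
$$\eta_n=\Theta(n^q)\qquad(n\to\infty).$$
Every rational number occurs as $q$ with $m=4$.

Both bounds hold for all large $n$. Exponentially small gaps, logarithmic corrections and different rates along subsequences are all excluded.

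**Corollary 2.6.** For $1\le k\le r$ let $h^{(k)}\ge0$ act on $(\mathbb C^d)^{\otimes k}$, not all zero. On $n$ qudits let
$$H_n=\sum_{k=1}^r\ \sum_{i_1,\dots,i_k\text{ distinct}}h^{(k)}_{i_1\dots i_k}.$$
The smallest nonzero eigenvalue of $H_n$ on the full space $(\mathbb C^d)^{\otimes n}$ is $\Theta(n^q)$ for a computable rational $q$. When $H_n$ is frustration-free, this eigenvalue is its spectral gap.

**Application to adiabatic limits.** Let $\mathcal L$ be the Lindbladian with jump operators $L_i$. The evolution below is the minimal solution of the master equation, as specified in Appendix B.

**Proposition 2.7.** Suppose that $\eta(p)>0$, and let $H=\sum_j(\beta_jb_j^\dagger+\bar\beta_jb_j)$ with $|\beta|\le1$. For every state $\rho=P\rho P$ and all $\gamma>0$, $t\ge0$,
$$\big\|e^{t(-i[H,\cdot]+\gamma\mathcal L)}(\rho)-e^{-itPHP}\rho\,e^{itPHP}\big\|_1\le\frac{C(m,r)\,(1+t)}{\gamma\,\eta(p)}.$$

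The code space may be infinite-dimensional, and $\rho$ need not have finite energy. For Shalit's gapless pair, convergence as $\gamma\to\infty$ is not uniform in $\rho$ (Appendix B).

## 3 The gap as a division problem

Let $B(w,R)$ be an open ball in $\mathbb C^m$, $B_R=B(0,R)$, and $\langle z\rangle=(1+|z|^2)^{1/2}$. For a polynomial $f$ and a holomorphic function $g$, put
$$|f|_w=\|f(\cdot+w)\|=\Big(\sum_\nu\frac{|\partial^\nu f(w)|^2}{\nu!}\Big)^{1/2},\qquad\|g\|_{q,U}^2=\int_U|g|^2\langle z\rangle^{2q}d\mu .$$
We omit $U$ when $U=\mathbb C^m$. The symbols $\lesssim$ and $\asymp$ denote inequalities up to constants.

Let $M\subset\mathcal P^\sigma$ be a submodule and $M_D=M\cap\mathcal P_D^\sigma$. A holomorphic function *belongs to* $M\mathcal O$ if it is locally a combination of elements of $M$ with holomorphic coefficients. For a holomorphic map $G$ with values in $M_D$, let $\delta G(z)$ be the polynomial $G(z)$ evaluated at $z$. In a basis $v_a$ of $M_D$, this sends $G=\sum_ac_a(z)v_a$ to $\delta G=\sum_ac_a(z)v_a(z)$.

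**Theorem 3.1 (Uniform division).** There is a computable $D_0(m,r,\sigma)$ such that, for each $D\ge D_0$, the following statements hold for all $M\subset\mathcal P^\sigma$ generated in degree at most $r$. The constants $\theta\in(0,1)$ and $C$, and the lattice in (d), do not depend on $M$.

(a) If $f\in M\mathcal O$ on $B_1$, then $f=\delta G$ on $B_\theta$ with $\sup\|G\|\le C\sup|f|$.

(b) If $G:B_\theta\to M_D$ is holomorphic and $\delta G=0$, then $G(0)=\sum_jz_jf_j$ with $f_j\in M_D$ and $\|f_j\|\le C\sup\|G\|$.

(c) The closure of $M$ in $\mathcal F^\sigma$ is $\mathcal F^\sigma\cap M\mathcal O$. Each of its elements is of the form $f=\delta G$ with $G$ entire and $\int|G(z)|_z^2\,d\mu\le C\|f\|^2$.

(d) For $R>0$ and $q\in\mathbb R$ there are a constant $C_{R,q}$ and a lattice $\Lambda$, whose balls $B(w,R)$ cover $\mathbb C^m$, with the following property. Suppose that holomorphic maps $g^w:B(w,R)\to\mathbb C^\sigma$, $w\in\Lambda$, agree modulo $M\mathcal O$ on overlaps, and that $S=\sum_w\|g^w\|^2_{q,B(w,R)}<\infty$. Then some entire $g$ agrees with each $g^w$ modulo $M\mathcal O$ and satisfies $\|g\|_q^2\le C_{R,q}S$.

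The proof, in Appendix A, adapts Hörmander's cohomology with bounds [9]. For a fixed ideal, division estimates and the commutator bounds they imply belong to the subject of [8, 10, 11], and we claim no priority for them. We give a full proof because we need constants that are independent of the coefficients.

From now on $D\ge r$ is fixed so that Theorem 3.1 applies with $\sigma=1$ and with $\sigma=s+1$. We write $p\cdot g=\sum_ip_ig_i$.

**Lemma 3.2.** The number $\eta(p)^{-1/2}$ is the least $K$ such that every $f\in\mathcal F\cap I\mathcal O$ equals $p\cdot g$ for some $g\in\mathcal F^s$ with $\|g\|\le K\|f\|$. It suffices to check this for $f\in I$. Moreover, $\eta(p^w)=\eta(p)$.

*Proof.* Let $\eta>0$ and $f\in\mathcal F\cap I\mathcal O=\bar I$. The functional $L\psi\mapsto\langle f,\psi\rangle$ has norm at most $\eta^{-1/2}\|f\|$, so it is represented by some $g$ with this norm bound. Testing on monomials gives $f=p\cdot g$.

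Conversely, suppose that every $f\in I$ has such a representation with constant $K$. By Theorem 3.1(c) for the module $\{(p\cdot h,h):h\in\mathcal P^s\}$, the pair $(f,g)$ is a limit of polynomial pairs $(p\cdot h,h)$. Hence $\langle f,\psi\rangle=\langle g,L\psi\rangle$ for all $\psi\in\operatorname{dom}L$, which gives $\|Q\psi\|\le K\|L\psi\|$.

Finally, the unitary displacement $U_wf(z)=e^{-\bar w\cdot z-|w|^2/2}f(z+w)$ carries the division problem for $p$ to that for $p^w$. ∎

## 4 Proof of the finite criterion

Constants in Sections 4.1–4.3 do not depend on $p$.

### 4.1 From matrices to holomorphic division and back

The three terms of (1) are support functions of compact convex subsets of $\mathcal P_{D+r}$. By separation, (1) holds exactly when every $f\in I_D$ has a decomposition
$$f=p\cdot g+\sum_jz_jf_j,\qquad g\in\mathcal P_D^s,\quad f_j\in I_D,\quad\|g\|\le K\|f\|,\quad\|(f_j)_j\|\le A\|f\|.\tag{2}$$

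Let $\kappa_R(p)$ be the infimum of those $K$ for which every $f\in I_D$ equals $p\cdot g$ on $B_R$, with $g$ holomorphic and $\sup|g|\le K\|f\|$. It is finite and positive.

**Lemma 4.1.** There is $A_0$ such that for every $A\ge A_0$ there is $\varrho\in(0,1)$ with
$$\kappa_\varrho(p)\lesssim\kappa(p)\lesssim\kappa_1(p).$$

*Proof.* We begin with the second inequality. Take $K>\kappa_1(p)$ and a unit vector $f\in I_D$, and write $f=p\cdot g$ on $B_1$ with $|g|\le K$. Consider the rescaled graph
$$\Gamma=\{(p\cdot h,\ h/K):h\in\mathcal P^s\}\subset\mathcal P^{1+s}.$$
It is generated in degree at most $r$, so Theorem 3.1 applies to it with constants independent of both $p$ and $K$.

The function $(f,g/K)$ belongs to $\Gamma\mathcal O$ and is bounded on $B_1$ by a constant. By (a), it equals $\delta(G',G'')$ on $B_\theta$, where $(G',G'')$ takes values in $\Gamma_D$ and is bounded by a constant. In particular $G'$ takes values in $I_D$, and
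$$G'(0)=p\cdot g_0,\qquad g_0=KG''(0)\in\mathcal P_D^s,\qquad\|g_0\|\lesssim K.$$
The $I_D$-valued map $z\mapsto f-G'(z)$ is bounded by a constant and is annihilated by $\delta$. By (b),
$$f-p\cdot g_0=\sum_jz_jf_j,\qquad f_j\in I_D,\qquad\|(f_j)_j\|\le A_0,$$
where $A_0$ depends only on $m,r,s,D$. This is (2) with a constant multiple of $K$.

The first inequality is a quantitative form of Nakayama's lemma. Arrange an orthonormal basis of $I_D$ as a column $v$, and apply (2) to each entry. This gives
$$v(z)=E(z)p(z)+\sum_jz_jT_jv(z),$$
where the $T_j$ are constant matrices with $\|T_j\|\le CA$, and $\|E(z)\|\le C\kappa(p)$ on $B_1$. Choose $\varrho$, independently of $p$, so that $\|\sum_jz_jT_j\|\le1/2$ on $B_\varrho$. There we have $v=(1-\sum_jz_jT_j)^{-1}Ep$, as required. ∎

### 4.2 Gluing the local solutions

**Lemma 4.2.** Let $q\in\mathbb R$, and suppose that $\kappa(p^w)\le K\langle w\rangle^{-q}$ for all $w$. Then every $f\in I$ equals $p\cdot g$ with $g$ entire and $\|g\|_q\le C_qK\|f\|$.

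*Proof.* The syzygy module $M=\{h\in\mathcal P^s:p\cdot h=0\}$ is generated in a degree bounded in terms of $m,r,s$ [15]. Since holomorphic germs are flat over $\mathcal P$, a holomorphic $h$ belongs to $M\mathcal O$ exactly when $p\cdot h=0$. Let $\Lambda$ be the lattice of Theorem 3.1(d) for this degree bound and $R=\varrho$.

By Theorem 3.1(c), write $f=\delta G$ with $\int|G(z)|_z^2d\mu\lesssim\|f\|^2$. For $w\in\Lambda$, expand $G=\sum_ac_a(z)v_a$ in a basis of $I_D$ that is orthonormal for $|\cdot|_w$. Lemma 4.1 for $p^w$ gives $v_a=p\cdot g_a$ on $B(w,\varrho)$ with $|g_a|\lesssim K\langle w\rangle^{-q}$. On this ball, $g^w=\sum_ac_ag_a$ therefore satisfies
$$p\cdot g^w=f,\qquad\langle z\rangle^q|g^w(z)|\lesssim K|G(z)|_w\lesssim K|G(z)|_z.$$
The $g^w$ agree modulo $M\mathcal O$, and bounded overlap gives $\sum_w\|g^w\|^2_{q,B(w,\varrho)}\lesssim K^2\|f\|^2$. Theorem 3.1(d) now provides $g$. ∎

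### 4.3 Proof of Theorem 2.3

Lemma 4.2 with $q=0$ and Lemma 3.2 give $\eta(p)^{-1/2}\lesssim\sup_w\kappa(p^w)$. Conversely, every $g\in\mathcal F^s$ satisfies $|g(z)|\le e^{|z|^2/2}\|g\|$. Lemmas 4.1 and 3.2 then give
$$\kappa(p^w)\lesssim\kappa_1(p^w)\le e^{1/2}\eta(p^w)^{-1/2}=e^{1/2}\eta(p)^{-1/2}.\qquad∎$$

### 4.4 Proof of Corollary 2.4

We use two standard facts [16]. A first-order formula over the real field defines a semialgebraic set, and its truth at algebraic parameters is decidable. A real semialgebraic function of one variable $\alpha$ is either eventually zero or asymptotic to $c\alpha^q$, with $c\ne0$ and $q\in\mathbb Q$.

By Hermann's bound [15], a polynomial $f\in\mathcal P_D$ lies in $I$ exactly when $f=p\cdot h$ for some $h$ of computably bounded degree. Hence (2) is a first-order condition, and $\inf_w\eta_{\rm loc}(p^w)$ is semialgebraic in $(p,A)$. Theorem 2.3 gives assertion 2. It also shows that $\eta(p)>0$ exactly when this infimum is positive for all sufficiently large $A$. This condition is first-order and does not involve $A_0$, which proves semialgebraicity and decidability.

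For hardness, we use that it is PSPACE-hard to decide whether a homogeneous polynomial $f(z)$ of degree $e\ge1$ lies in an ideal $J$ given by homogeneous generators of positive degree [17]. Introduce three more modes $x,y,u$, and append to the generators
$$z_1^{e+1},\ \dots,\ z_m^{e+1},\qquad x,\qquad u^ex+yf.$$

If $f\in J$, the last jump operator does not change the kernel and can only increase the gap. The others act on the modes $z,x$ only. On those modes their operator $L'$ conserves the photon number, and its least eigenvalue in the $n$-photon sector tends to infinity. The family is therefore gapped.

If $f\notin J$, choose $\psi_0(z)\perp J$, homogeneous of degree $e$, with $\langle f,\psi_0\rangle=1$. Put
$$\psi=\psi_0\,y\,\frac{u^n}{\sqrt{n!}}-\varepsilon_n\,x\,\frac{u^{n+e}}{\sqrt{(n+e)!}},\qquad\varepsilon_n=\sqrt{\frac{n!}{(n+e)!}}.$$
Every jump operator except $\partial_x$ annihilates $\psi$, so $\|L\psi\|=\varepsilon_n\to0$. The enlarged ideal contains $yfu^n$, so $\|Q\psi\|\ge1/\|f\|$. The family is gapless. ∎

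## 5 Power laws in the photon number

In this section $p_i$ is homogeneous of degree $r_i$, and constants may depend on $p$. By linear algebra, $\eta_n^{-1/2}$ is the least $K$ such that every homogeneous $f\in I$ of degree $n$ equals $p\cdot g$, with $g_i$ homogeneous of degree $n-r_i$ and $\|g\|\le K\|f\|$.

### 5.1 Existence of the exponent

Fix $A\ge A_0$ and let $k_A(R)=\sup_{|w|=R}\kappa(p^w)$. Expressing a fixed basis of $I_D$ in terms of the $p_i$ shows that $\kappa_1(p^w)$ is locally bounded in $w$. By Lemma 4.1, $k_A$ is positive and locally bounded. It is also semialgebraic, so
$$k_A(R)\asymp R^{-q}\qquad(R\to\infty)\tag{3}$$
for some $q\in\mathbb Q$. We show that $\eta_n\asymp n^q$.

*Lower bound.* Let $f\in I$ be homogeneous of degree $n$. Lemma 4.2 gives $f=p\cdot g$ with $\|g\|_q\lesssim\|f\|$. Replace each $g_i$ by its homogeneous part of degree $n-r_i$. This preserves the identity and does not increase $\|g\|_q$, because the weight is radial. Polar coordinates now give $\|g\|_q^2\asymp n^q\|g\|^2$. Hence $\eta_n\gtrsim n^q$.

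*Upper bound.* By (3) and Lemma 4.1, it suffices to prove
$$\kappa_1(p^w)\lesssim\eta_n^{-1/2}\qquad\text{whenever }|w|^2=n\ge\max(4,2D).\tag{4}$$
After a unitary change of modes, $w=(R,0,\dots,0)$ with $R=\sqrt n$. We use the coordinates
$$\Phi(u,v)=(1+u/R)\,(R,v),\qquad|u|<1,\quad v\in\mathbb C^{m-1},\quad|v|<2.$$
The image of $\Phi$ contains $B(w,1)$ and is contained in $B(w,4)$.

Let $f\in I_D$ with $|f|_w=1$, and let $f^{(k)}\in I$ be its homogeneous parts. Then
$$f\circ\Phi=\sum_k(1+u/R)^kf^{(k)}(R,v)=\sum_{a=0}^Du^aF_a(v).$$
By Cauchy's estimates, the coefficients of the $F_a$ are bounded by a constant. Each $F_a$ is a linear combination of the $f^{(k)}(R,\cdot)$. Hence
$$\tilde F_a(x,y)=(x/R)^nF_a(Ry/x)$$
is a homogeneous element of $I$ of degree $n$.

Put $\omega_k=k!/n^k$, so that $\omega_{n-j}\asymp\omega_n$ for $0\le j\le D$. A monomial $v^\nu$ in $F_a$ becomes $(x/R)^{n-|\nu|}y^\nu$, whose squared norm is $\nu!\,\omega_{n-|\nu|}$. Thus $\|\tilde F_a\|^2\lesssim\omega_n$, and we can write
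$$\tilde F_a=\sum_ip_ig_{ai},\qquad\|g_{ai}\|^2\lesssim\omega_n/\eta_n,$$
with $g_{ai}$ homogeneous of degree $n-r_i$.

A homogeneous $g$ of degree $k$ satisfies $|g(z)|^2\le\|g\|^2|z|^{2k}/k!$. Therefore
$$|g_{ai}(R,v)|^2\le e^{|v|^2}\|g_{ai}\|^2/\omega_{n-r_i}\lesssim1/\eta_n.$$
The identity
$$f\circ\Phi=\sum_i(p_i\circ\Phi)\,(1+u/R)^{-r_i}\sum_au^ag_{ai}(R,v)$$
now proves (4).

*Computability.* Since $\eta_n\asymp n^q$, the exponent in (3) is the same for all $A\ge A_0$. For each rational $q$, the assertion that (3) holds for all sufficiently large $A$ is a decidable sentence. Exactly one of these sentences is true, and enumerating the rationals finds it.

### 5.2 Every rational exponent occurs

Take four modes $x,y,v,u$ and integers $1\le j\le k$ and $\ell\ge j+1$. Put
$$F_0=y^ju^{k-j}-v^k,\qquad F=y^\ell F_0,\qquad h=u^{k+\ell-2}v,\qquad p=(F+xh,\ x).$$
Both generators are homogeneous, and $I=(F,x)$. We claim that the exponent is
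$$q=\tfrac jk+1-j-\ell<0.\tag{5}$$
We use that $|fg|_w\asymp|f|_w|g|_w$ for polynomials of bounded degree. This follows by translating to $w=0$ and using compactness of unit spheres.

Write $w=(x_0,y_0,v_0,u_0)$. The derivatives $\partial_y^jF_0$ and $\partial_v^kF_0$ show that $|F_0|_w\gtrsim\langle u_0\rangle^{k-j}$. Since $v^k=y^ju^{k-j}-F_0$, we also have $\langle v_0\rangle^k\lesssim\langle y_0\rangle^j|F_0|_w$. Consequently
$$|F|_w\gtrsim\max\big(\langle u_0\rangle^{k-j},\langle v_0\rangle^k\big)\ge\langle v_0\rangle\langle u_0\rangle^{(k-j)(1-1/k)},\qquad\frac{1+|h|_w}{|F|_w}\lesssim\langle w\rangle^{-q}.$$

Let $f\in I_D$. If $|x_0|\ge2$, we solve $f=p\cdot g$ on $B(w,1)$ by $g=(0,f/x)$. If $|x_0|<2$, we use the polynomials
$$g_1=\frac{f|_{x=0}}F,\qquad g_2=\frac{f-f|_{x=0}}x-hg_1.$$
In both cases we obtain $\kappa_1(p^w)\lesssim\langle w\rangle^{-q}$.

For the reverse bound, let $u_0\to+\infty$, $y_0=1$ and $v_0^k=2u_0^{k-j}$. Choose $x_0=-F/h$, evaluated at these values. Then $|w|\asymp u_0$, $p_1(w)=0$ and $x_0\ne0$. Every local identity $F=p\cdot g$ forces $|g_2(w)|=|h(w)|$, while $|F|_w\lesssim u_0^{k-j}$. Hence $\kappa_\varrho(p^w)\gtrsim u_0^{-q}$. Lemma 4.1 and Section 5.1 now give (5).

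These exponents reach every class in $\mathbb Q/\mathbb Z$ at arbitrarily negative values. Replacing the family $(L_i)_i$ by $(b_aL_i)_{a,i}$ replaces $L'$ in the $n$-photon sector by $\sum_i(n-r_i)L_i^\dagger L_i$. This operator lies between $(n-r)L'$ and $nL'$, so the exponent increases by one. This completes the proof of Theorem 2.5. ∎

### 5.3 Proof of Corollary 2.6

The operator $H_n\otimes1$ preserves $\operatorname{Sym}^n(\mathbb C^d\otimes\mathbb C^d)$. Every eigenvalue of $H_n$ occurs on this subspace, because the vectorization of its spectral projection is a symmetric eigenvector. The subspace is the $n$-photon sector of $d^2$ modes.

Write $h^{(k)}\otimes1=\sum_\phi|\phi\rangle\langle\phi|$. In second quantization, the restriction of $H_n\otimes1$ is $\sum_{k,\phi}L_\phi^\dagger L_\phi$, where $L_\phi^\dagger=\sum\phi_{a_1\dots a_k}b_{a_1}^\dagger\cdots b_{a_k}^\dagger$. These polynomials do not depend on $n$, so Theorem 2.5 applies. ∎

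## 6 Outlook

The gap hypothesis for polynomial dissipation reduces to a finite algebraic condition, which also determines the order of magnitude of the gap. Our constants come from compactness and are not explicit, and we do not know whether $\eta_n/n^q$ always converges. The exact complexity of the decision problem is also left open.

We have studied the gap of $L'$, which controls confinement under a drive. Relaxation towards the code space involves the full Lindbladian, and it would be interesting to know whether its rate obeys similar laws.

## References

[1] T. Möbus, A. Bluhm, T. Gefen, Y. Tong, A. H. Werner, C. Rouzé. Heisenberg-limited Hamiltonian learning continuous variable systems via engineered dissipation. arXiv:2506.00606.

[2] M. Mirrahimi et al. Dynamically protected cat-qubits. *New J. Phys.* 16 (2014).

[3] R. Azouit, A. Sarlette, P. Rouchon. Well-posedness and convergence of the Lindblad master equation for a quantum harmonic oscillator with multi-photon drive and damping. *ESAIM: COCV* 22 (2016).

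[4] V. V. Albert et al. Pair-cat codes. *Quantum Sci. Technol.* 4 (2019).

[5] S. P. Jain, J. T. Iosue, A. Barg, V. V. Albert. Quantum spherical codes. *Nature Physics* 20 (2024).

[6] M. Lemm, T. Möbus. Dissipation-enabled operator-norm locality bounds for Bose–Hubbard Hamiltonians. arXiv:2610.01669.

[7] D. J. Newman, H. S. Shapiro. Certain Hilbert spaces of entire functions. *Bull. Amer. Math. Soc.* 72 (1966).

[8] O. M. Shalit. Stable polynomial division and essential normality of graded Hilbert modules. arXiv:1003.0502.

[9] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[10] C. Bruce, A. Dor-On. A proof of the Arveson–Douglas conjecture. arXiv:2611.37464.

[11] L. Ding, X. Fang, X. Tang. The homogeneous Arveson–Douglas theorem. arXiv:2611.41335. See also arXiv:2612.05981.

[12] S. Knabe. Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. *J. Stat. Phys.* 52 (1988).

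[13] T. Cubitt, D. Pérez-García, M. Wolf. Undecidability of the spectral gap. *Nature* 528 (2015).

[14] S. Bravyi, D. Gosset. Gapped and gapless phases of frustration-free spin-1/2 chains. *J. Math. Phys.* 56 (2015).

[15] G. Hermann. Die Frage der endlich vielen Schritte in der Theorie der Polynomideale. *Math. Ann.* 95 (1926).

[16] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[17] E. W. Mayr. Some complexity results for polynomial ideals. *J. Complexity* 13 (1997).

[18] T. Dubé. The structure of polynomial ideals and Gröbner bases. *SIAM J. Comput.* 19 (1990).

[19] N. Nitsure. Construction of Hilbert and Quot schemes. arXiv:math/0504590.

[20] D. Eisenbud. *The Geometry of Syzygies*. Springer, 2005.

[21] A. Douady. Le problème des modules pour les sous-espaces analytiques compacts d'un espace analytique donné. *Ann. Inst. Fourier* 16 (1966).

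[22] J.-P. Demailly. Estimations $L^2$ pour l'opérateur $\bar\partial$ d'un fibré vectoriel holomorphe semi-positif au-dessus d'une variété kählérienne complète. *Ann. Sci. ENS* 15 (1982).

[23] A. S. Holevo. *Statistical Structure of Quantum Theory*. Springer, 2001.

## A Uniform division

We prove Theorem 3.1. The uniformity comes from a compact family of resolutions that is invariant under translations and dilations.

### A.1 A compact family of resolutions

The homogenization of $M$ defines a subsheaf $\mathcal M\subset\mathcal O_{\mathbb P^m}^\sigma$ with $H^0(\mathcal M(n))\cong M\cap\mathcal P_n^\sigma$. We use three results from algebra.

1. The degrees in a reduced Gröbner basis of $M$, for a degree-compatible order, have a computable bound in $m,r,\sigma$ [18]. (To reduce to ideals, introduce $\sigma$ new variables and adjoin all their quadratic monomials.) The Hilbert polynomial of $\mathcal M$ therefore lies in a finite computable list.

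2. The subsheaves of $\mathcal O_{\mathbb P^m}^\sigma$ with Hilbert polynomial in this list are the points of a projective scheme $X$, a finite disjoint union of Quot schemes. Mumford's effective bound gives a $D_0$ such that all of them are $D$-regular for $D\ge D_0$. The subspace $V_0(x)=H^0(\mathcal M_x(D))\subset\mathcal P_D^\sigma$ then depends continuously on the point $x$ of the compact space $X$ [19].

3. For a $D$-regular sheaf, the module $\bigoplus_{n\ge D}H^0(\mathcal M_x(n))$ has a linear minimal free resolution of length at most $m+1$. Its Hilbert function equals the Hilbert polynomial for $n\ge D$ [20, Ch. 4].

To make the resolution explicit, view $W_k=\mathcal P_1^{\otimes k}\otimes\mathcal P_D^\sigma$ as a space of polynomials $v(\zeta_k,\dots,\zeta_0)$, with the tensor product norm. Put $V_{-1}=W_{-1}=\mathbb C^\sigma$. The successive spaces of linear syzygies are
$$V_{k+1}=\{v\in\mathcal P_1\otimes V_k:\ v=0\text{ when }\zeta_{k+1}=\zeta_k\},\qquad k\ge0.$$
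Their dimensions are determined by the Hilbert polynomial, so they depend continuously on $x$.

Let $\delta(z):V_k\to V_{k-1}$ be the substitution $\zeta_k=z$. Dehomogenization and flatness give an exact sequence of analytic sheaves on $\mathbb C^m$:
$$0\to\mathcal O\otimes V_{m+1}\xrightarrow{\delta}\cdots\xrightarrow{\delta}\mathcal O\otimes V_0\xrightarrow{\delta}\mathcal O\otimes V_{-1}.\tag{6}$$
Let $\mathcal Z_k\subset\mathcal O\otimes V_k$ be the image of $\delta$. Then $\mathcal Z_{m+1}=0$, and $\mathcal Z_k=\ker\delta$ for $k\ge0$. At the point of $X$ defined by $M$, we have $V_0=M_D$ and $\mathcal Z_{-1}=M\mathcal O$.

Invertible affine maps of $\mathbb C^m$ act on $X$, and they act on $W_k$ by substitution in all variables. The construction is equivariant. We set $|v|_w=\|\tau_wv\|$, where $\tau_w$ translates all variables by $w$. For $v\in W_k$ with $k\ge0$,
$$|\delta(z)v|_z\le|v|_z,\qquad|v|_z\lesssim\langle z-w\rangle^{D+k}|v|_w.\tag{7}$$
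Fix $q\in\mathbb R$, and write $\|G\|_U^2=\int_U|G(z)|_z^2\langle z\rangle^{2q}d\mu$ for $V_k$-valued functions and forms.

### A.2 Local division

**Lemma A.1.** There is $\theta\in(0,1)$ such that the following holds for all $x\in X$, $k\ge-1$, $w\in\mathbb C^m$ and $R>0$. Every section $F$ of $\mathcal Z_k$ on $B(w,R)$ equals $\delta G$ on $B(w,\theta R)$, with $\sup|G|_w\le C_R\sup|F|_w$. There is also a solution on $B(w,\theta R/2)$ with $\|G\|_{B(w,\theta R/2)}\le C_{R,q}\|F\|_{B(w,R)}$.

*Proof.* By affine equivariance, it suffices to prove the first claim on $B_1$. Fix $x_0\in X$ and choose continuous orthonormal frames of the $V_k(x)$ near $x_0$.

We use Douady's theorem on privileged neighbourhoods [21, §7]. Applied to the exact sequence (6) at $x_0$, it gives a compact polycylinder $\Delta\subset B_1$, with $0$ in its interior, with the following property. The induced sequence of Banach spaces of functions continuous on $\Delta$ and holomorphic inside is exact, and its last map has closed range. Denote its maps by $\delta_0$. Choose $a$ such that every element of their ranges has a preimage of at most $a$ times its norm.

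For $x$ near $x_0$, the maps $\delta$ at $x$ satisfy $\|\delta-\delta_0\|\le\varepsilon:=1/(6a)$ on these spaces. By Cartan's Theorem B, $F=\delta G$ has some solution on $B_1$. Using supremum norms on $\Delta$, write $G=G_1+\delta_0Y$ with
$$\|G_1\|\le a(\|F\|+\varepsilon\|G\|),\qquad\|Y\|\le a(\|G\|+\|G_1\|).$$
Then $G-\delta Y=G_1+(\delta_0-\delta)Y$ is another solution, of norm at most $2a\|F\|+\frac12\|G\|$. Iteration gives a solution of norm at most $5a\|F\|$. Compactness of $X$ yields uniform $\theta$ and $C_1$.

For the second claim, multiply $F$ by $e^{-\bar w\cdot z+|w|^2/2}$. On $B(w,R)$ the squared modulus of this factor is comparable to $e^{-|z|^2}$. Use (7) and the mean value inequality, apply the first claim on $B(w,R/2)$, and divide by the same factor. ∎

### A.3 Cohomology with bounds

**Lemma A.2.** Let $U\subset\mathbb C^m$ be open and convex, and let $j\ge1$. Every $\bar\partial$-closed $V_k$-valued $(0,j)$-form $F$ with $\|F\|_U<\infty$ equals $\bar\partial G$ with $\|G\|_U\le C_q\|F\|_U$. The constant does not depend on $x$ or $U$.

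*Proof.* By [22, Théorème 4.1], this estimate holds on pseudoconvex domains for any Hermitian holomorphic bundle whose curvature is bounded below, in the sense of Nakano, by a positive constant. We construct a uniformly equivalent metric with this property.

Write $\tau_z=\exp(\sum_jz_jS_j)$ on $W_k$. The commuting operators $S_j$ lower the total degree by one. Declare the monomials orthogonal, with length $\lambda^{\deg}$, and take $\lambda$ so large that $\sum_j\|S_j\|^2\le1/4$.

The map $(z,v)\mapsto(z,\tau_zv)$ embeds $\mathbb C^m\times V_k$ holomorphically in the flat bundle $\mathbb C^m\times W_k$. The components of its second fundamental form are compressions of the $S_j$. The induced metric therefore has Nakano curvature at least $-1/4$.

Multiply this metric by $e^{-\varphi}$, where $\varphi=|z|^2-q\log(1+4|q|+|z|^2)$. The Levi form of $\varphi$ is at least $3/4$, so the resulting curvature is at least $1/2$. ∎

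Given $R>0$, choose a lattice $\Lambda$ whose balls of radius $\frac12(\theta/4)^{m+2}R$ cover $\mathbb C^m$. We consider Čech cochains for the covers $\{B(w,R')\}_{w\in\Lambda}$, where $(\theta/4)^{m+2}R\le R'\le R$. The squared norm of a cochain is the sum of the squared norms of its components, and $d$ denotes the coboundary. Below, all cochains have finite norm. Every asserted solution has norm at most a constant times that of the datum, uniformly in $x$.

**Lemma A.3.** For $n\ge1$, every $n$-cocycle with values in $\mathcal O\otimes V_k$ is the coboundary of a cochain with values in $\mathcal O\otimes V_k$.

*Proof.* Following [9, Prop. 7.6.1], we prove this by induction on $n$ for cocycles $c$ of $\bar\partial$-closed $(0,j)$-forms, for all $j\ge0$. Take a subordinate partition of unity $\chi_w$ with uniformly bounded gradients, and put
$$e_{w_0\dots w_{n-1}}=\sum_w\chi_w\,c_{ww_0\dots w_{n-1}}.$$
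Then $de=c$, $\|e\|+\|\bar\partial e\|\lesssim\|c\|$ and $d\bar\partial e=0$.

If $n=1$, then $\bar\partial e$ is a global form. Solve $\bar\partial u=\bar\partial e$ by Lemma A.2 and take $e-u$. If $n>1$, induction gives $\bar\partial e=de'$ with $\bar\partial e'=0$. Solve $\bar\partial u=e'$ on each intersection of balls and take $e-du$. ∎

**Lemma A.4.** Let $-1\le k\le m+1$, and let $c$ be an $n$-cocycle with values in $\mathcal Z_k$. After the radius is multiplied by $(\theta/4)^{m+1-k}$, within the range above, the following hold.

(i) For $n\ge0$, $c$ is the image under $\delta$ of a cocycle with values in $\mathcal O\otimes V_{k+1}$.

(ii) For $n\ge1$, $c$ is the coboundary of a cochain with values in $\mathcal Z_k$.

*Proof.* We use descending induction on $k$. The case $k=m+1$ is trivial.

Let $R'$ be the current radius. If the balls $B(w_i,\theta R'/4)$ have a common point, then $B(w_0,R'/2)\subset\bigcap_iB(w_i,R')$. Lemma A.1 therefore gives a cochain $G$ at radius $\theta R'/4$ with $\delta G=c$.

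The $(n+1)$-cocycle $dG$ takes values in $\ker\delta=\mathcal Z_{k+1}$. By (ii) for $k+1$, after further shrinking we have $dG=dG'$ with $G'$ valued in $\mathcal Z_{k+1}$. The cocycle $G-G'$ proves (i). For $n\ge1$, Lemma A.3 gives $G-G'=dE$. Then $c=d(\delta E)$, which proves (ii). ∎

### A.4 Proof of Theorem 3.1

Part (a) is Lemma A.1 with $k=-1$.

For (b), Lemma A.1 with $k=0$ gives $G=\delta Y$ near $0$, with $\|Y(0)\|\lesssim\sup\|G\|$. Write $Y(0)=y_0(\zeta_0)+\sum_j\zeta_{1,j}\,y_j(\zeta_0)$ with $y_0,\dots,y_m\in M_D$. The definition of $V_1$ gives $G(0)=y_0=-\sum_jz_jy_j$.

For (d), apply Lemma A.4(ii) with $k=-1$ to the coboundary of $(g^w)$. It equals $de$ with $e^w\in M\mathcal O$ on smaller balls that still cover $\mathbb C^m$. The functions $g^w-e^w$ patch together to give $g$.

For (c), take $q=0$ and $f\in\mathcal F^\sigma\cap M\mathcal O$. Lemma A.4(i) with $k=-1$ and $n=0$ gives $f=\delta G$ with the stated bound. It remains to identify the closure of $M$.

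The Bargmann projection $\Pi$ has a kernel whose modulus, after absorbing the Gaussian weights, is a constant times $e^{-|z-w|^2/2}$. By (7) and Schur's test, $\Pi$ is bounded for the norm $\|\cdot\|_{\mathbb C^m}$. It reproduces $G$, so $\Pi(1_{B_n}G)\to G$. Each approximant has exponential type and is therefore the limit of its Taylor polynomials in this norm. Applying $\delta$ shows that $f\in\overline M$. The reverse inclusion holds because sections of a coherent subsheaf of $\mathcal O^\sigma$ are closed under locally uniform limits [9, Ch. 6]. ∎

## B Adiabatic evolution

### B.1 The dynamics

Let $L'=L^\dagger L$. Take any generator $G$ of a contraction semigroup that extends $-iH-\frac\gamma2L'$ and satisfies
$$\operatorname{dom}G\subset\operatorname{dom}L,\qquad2\operatorname{Re}\langle\psi,G\psi\rangle\le-\gamma\|L\psi\|^2.\tag{8}$$
The associated minimal solution of the master equation [23, §3.3] is completely positive and does not increase the trace. It dominates the no-jump term $e^{tG}\rho\,e^{tG^\dagger}$. These are the only properties we use.

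Such a $G$ exists. Let $H_n$ be the spectral truncations of $H$, put $G_n=-iH_n-\frac\gamma2L'$, and let $J$ be a weak limit point of $(1-G_n)^{-1}$. Lower semicontinuity gives
$$\|Ju\|^2+\tfrac\gamma2\|LJu\|^2\le\operatorname{Re}\langle Ju,u\rangle.$$
Both $G_n$ and $G_n^\dagger$ converge strongly on the dense space $\operatorname{dom}H\cap\operatorname{dom}L'$. Hence $J$ is injective, and $G=1-J^{-1}$ is an extension satisfying (8). It is a generator by the Lumer–Phillips theorem.

### B.2 Proof of Proposition 2.7

We first bound $[H,P]$, following the passage from division to commutators in [8, Thm. 4.1]. For $f\in\bar I$, write $f=\delta F$ as in Theorem 3.1(c). For $|w|\le1$, Taylor's formula gives
$$|U_wf(z)-\delta(U_wF)(z)|\lesssim|w|\,\big|U_wF(z)\big|_{z+w}.$$
The right side has $L^2(\mu)$ norm at most $\lambda|w|\|f\|$, with $\lambda=\lambda(m,r)$. Thus $\delta(U_wF)\in\mathcal F\cap I\mathcal O=\bar I$ and $\|PU_wQ\|\le\lambda|w|$. Since $U_w^\dagger=U_{-w}$, we get $\|[U_w,P]\|\le\lambda|w|$.

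Now $e^{-itH}=U_{-it\bar\beta}$. It follows that $P$ preserves $\operatorname{dom}H$ and that $\|[H,P]\|\le\lambda$. In particular, $H_P=PHP$ is self-adjoint in $\ker L$ with domain $\mathcal D=\ker L\cap\operatorname{dom}H$.

Let $\phi\in\mathcal D$ be a unit vector, and put $\psi_t=e^{tG}\phi$ and $x_t=\|Q\psi_t\|$. The nonnegative form $-\operatorname{Re}\langle\cdot,G\,\cdot\rangle$ vanishes at every $\chi\in\mathcal D$. Cauchy–Schwarz therefore gives $\langle\chi,G\psi\rangle=\langle iH\chi,\psi\rangle$ for $\psi\in\operatorname{dom}G$. With $\chi_t=e^{-itH_P}\chi$, we obtain
$$\Big|\frac d{dt}\langle\chi_t,\psi_t\rangle\Big|=|\langle QH\chi_t,Q\psi_t\rangle|\le\lambda x_t\|\chi\|.$$
Hence $e^{itH_P}P\psi_t$ moves with speed at most $\lambda x_t$. Together with (8), this gives
$$\frac d{dt}x_t^2\le-\gamma\eta x_t^2+2\lambda x_t.$$
Since $x_0=0$, we conclude that
$$x_t\le\frac{2\lambda}{\gamma\eta},\qquad\|\psi_t-e^{-itH_P}\phi\|\le\varepsilon:=\frac{2\lambda(1+\lambda t)}{\gamma\eta}.$$

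The evolved state dominates $|\psi_t\rangle\langle\psi_t|$ and has trace at most one. Its trace-norm distance from the projected evolution is therefore at most $1-\|\psi_t\|^2+2\varepsilon\le4\varepsilon$. Density and convexity extend this bound to all $\rho=P\rho P$. ∎

### B.3 Failure without a gap

Take $L_1=b_1b_3-b_2^2$, $L_2=b_1^2$ and $H=i(b_2^\dagger-b_2)$. Since $z_2^4\in I$, dark states have at most three photons in the second mode.

Consider the coherent states $\phi_t=|t^2/\alpha,\ t,\ \alpha\rangle$ with $\alpha>0$. The state $\phi_0$ is dark, $L_1\phi_t=0$, and $L_2\phi_t=t^4\alpha^{-2}\phi_t$. For fixed $\gamma$, it follows that $\|\dot\phi_t-G\phi_t\|=O(1/\alpha)$ on bounded time intervals. By Duhamel's formula, the evolution of $\phi_0$ follows $\phi_t$ as $\alpha\to\infty$.

The second mode of $\phi_t$ has Poisson photon statistics with mean $t^2$. At any fixed $t>0$, the worst-case distance from the code space is therefore bounded below independently of $\gamma$.
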